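# A Short Proof of Consistency for Kernel-Based Reinforcement Learning in Average-Cost Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based reinforcement learning controls a Markov decision process (MDP) with unknown dynamics by solving an optimality equation in which local averages of observed transitions replace conditional expectations. The main theorem of Ormoneit and Glynn [1] states that, in average-cost problems on $\mathbb R^d$, both the computed cost and the true cost of the computed policy converge in mean to the optimal cost. Their proof begins by truncating the algorithm to a large ball. We give a short proof of both conclusions under their hypotheses, with one change: we truncate the relative value function, where they truncate the cost. The chance of leaving the ball then acts as a discount factor, and consistency follows from a contraction and from regression estimates for two fixed functions. Some change is unavoidable. We show that without truncation both conclusions are false, even for nearest-neighbor weights, and that truncating the cost is not enough.

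## I. Introduction

The problem studied here is to learn a nearly optimal control for an MDP on $\mathbb R^d$ from one trajectory of length $m$. If the conditional expectation operators $\Gamma_a$ were known, one would seek the optimal average cost $\eta^*$ through the *average cost optimality equation (ACOE)*

$$\eta^*+h^*(x)=\min_a\{c(x,a)+\Gamma_ah^*(x)\}.$$

Ormoneit and Glynn [1] replace $\Gamma_a$ by a local average $\hat\Gamma_{m,a}$ of the data. The resulting *approximate* equation *(AACOE)* yields an estimate $\hat\eta_m$ and a policy $\hat\mu_m$, whose true average cost is $\eta_{\hat\mu_m}$. Their Theorem 2 asserts that

$$E|\hat\eta_m-\eta^*|\to0\qquad\text{and}\qquad E|\eta_{\hat\mu_m}-\eta^*|\to0. \tag{1}$$

The theorem is stated for the full AACOE. In the proof of their Proposition 2, however, the algorithm is redefined: the cost $c$ becomes $1_Bc$, where the ball $B$ depends on the desired accuracy. The invariant measures of the approximating chains are then taken to concentrate on $B$ uniformly in $m$, which does not follow from the hypotheses. We show that the theorem is false both as printed and with this truncated cost, so we do not prove it in either form. We prove both parts of (1) when $1_B$ multiplies the relative value function instead. We add no assumption on the MDP, and the two perturbation parameters of the algorithm may vanish at any rate.

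This truncation also makes the proof short. The argument in [1] uses Nummelin splitting, a perturbation formula for the approximating chains, a Hoeffding inequality for Markov chains, and an error bound for every policy. We need none of these. In particular, we never have to transfer a bound for fixed policies to the data-dependent policy $\hat\mu_m$.

Our scheme, a contraction combined with a regression estimate, is that of Ormoneit and Sen [2] for discounted costs; see also Gordon [3]. Span contractions are classical in average-cost theory [4]. So is restarting a chain when it leaves a bounded set, as in Sennott [5] and Infanger and Glynn [6]. Later work on average costs treats quantized models [7], [8], [9], and robustness when costs are bounded and the approximating chains are assumed uniformly ergodic [10]. We know of no other proof for the setting of [1]. The observation added here is that truncation itself supplies the contraction, so the ergodic behavior of the approximating chains need not be studied.

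Sections II and III give the hypotheses, and Section IV the algorithm. Section V contains the consistency theorem, Section VI the counterexamples, and Section VII our conclusions. Appendices I–V form the complete consistency proof.

## II. Preliminaries and Problem Formulation

The states $X_t$ lie in $\mathbb R^d$, the actions lie in $A=\{1,\dots,M\}$, and $\Gamma_af(x)=\int f(y)P_a(x,dy)$. A policy $\mu$ is stationary and plays $a$ at $x$ with probability $\mu(x,a)$. A subscript $\mu$ denotes the corresponding average over actions, as in $c_\mu$ and $\Gamma_\mu$. We put

$$\eta_\mu=\lim_{n\to\infty}\frac1n\sum_{t<n}E_{x,\mu}\,c_\mu(X_t),\qquad \eta^*=\inf_\mu\eta_\mu .$$

Balls are closed, $\lambda$ is Lebesgue measure, and $\pi f=\int f\,d\pi$.

### A. Assumptions

The assumptions on the MDP are those of [1], whose labels we keep.

**A.1, A.2:** Each $P_a(x,\cdot)$ has a strictly positive density $p_a(x,y)$, uniformly continuous in $(x,y)$.

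**A.3:** Each $c(\cdot,a)$ is continuous, is at least $1$, and has bounded sublevel sets.

**A.4:** There are $q\ge1$, $\varphi>0$ and a probability measure $\nu$ with $P_{x,\mu}(X_q\in\cdot)\ge\varphi\nu$ for all $x$ and $\mu$.

**A.8:** The average cost of $1_{D^c}c_\mu$ under $\mu$ tends to zero as the ball $D$ increases to $\mathbb R^d$, uniformly in $\mu$ and in the initial state.

### B. Elementary Consequences

The densities are uniformly continuous and integrate to one, so they are bounded by a constant $\bar p$. By Scheffé's lemma, $x\mapsto P_a(x,\cdot)$ is continuous in total variation. Hence $\Gamma_af$ is continuous for every bounded measurable $f$, and $\{P_a(x,\cdot):x\in K\}$ is tight for every compact $K$.

By Doeblin's theorem [11, Ch. 16], A.4 gives an invariant probability $\pi_\mu$ such that $|\Gamma_\mu^tf-\pi_\mu f|\le L(1-\varphi)^{\lfloor t/q\rfloor}$ whenever $0\le f\le L$. The function $u=\sum_{t\ge0}(\Gamma_\mu^tf-\pi_\mu f)$ therefore satisfies

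$$u-\Gamma_\mu u=f-\pi_\mu f,\qquad |u|\le Lq/\varphi. \tag{2}$$

Assumption A.8 now says that, given $\varepsilon>0$, every large ball $D$ satisfies

$$0\le\eta_\mu-\pi_\mu(1_Dc_\mu)\le\varepsilon\qquad\text{for all }\mu. \tag{3}$$

In particular $\eta_\mu=\pi_\mu c_\mu$ and $\sup_\mu\eta_\mu<\infty$.

### C. Training Data

The data $Z_0=x_0,a_0,Z_1,\dots,a_{m-1},Z_m$ are generated by a fixed policy $\bar\mu$ whose action probabilities are bounded away from zero. We write $\mathcal S=\{Z_0,\dots,Z_m\}$ and call $Z_s$ an *$a$-sample* if $a_s=a$.

## III. Averaging Operators

The approximate expectation operator is

$$\hat\Gamma_{m,a}f(x)=\sum_{s<m}k_s\,f(Z_{s+1}),\qquad k_s=k_{m,a}(Z_s,x).$$

The weights are nonnegative, sum to one, and vanish unless $a_s=a$. They concentrate on a neighborhood $N=N_{m,a}(x)\subseteq\{s:a_s=a\}$. In the following conditions, limits are in probability as $m\to\infty$, uniformly over $a\in A$ and over $x$ in any fixed ball.

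**W.1:** For $t\ge0$, each nonempty set $\{s\in N:k_s>t\}$ equals $\{s:a_s=a,\ Z_s\in U\}$ for some $U\in\mathcal E$. Here $\mathcal E$ is a nonrandom class, possibly depending on $m$, that picks out at most $v(\mathcal E,n)\le(n+1)^V$ subsets of any $n$ points, for a fixed integer $V$.

**W.2:** $k_s\le\bar C/\#N$ for $s\in N$, and $\sum_{s\notin N}k_s\to0$.

**W.3:** $\max_{s\in N}\|Z_s-x\|\to0$.

**W.4:** $\#N/\log m\to\infty$.

These conditions come from [1] as follows.

1. W.1 is their standing framework. The class $\mathcal E$ consists of cells for grids and trees, and of balls for weights that decrease with distance. Ties in distance are harmless, since the sample is almost surely in general position and a ball can be perturbed. As usual, suprema over $\mathcal E$ are taken to be measurable.

2. W.2 is part of their conditions (25) and (26).

3. Their (27) bounds the probability that a small ball about $x$ holds fewer than $\#N$ of the $a$-samples, with a factor $v(\mathcal E,m)$ to pay for a union bound over $x$. Since they take $N$ to consist of the samples nearest to $x$, the outcome of that union bound is W.3, and we read (27) in this sense. When $\#N$ does not depend on $x$, W.3 follows from (27) by a finite covering. In general the uniform reading is needed, because a condition at each fixed $x$ does not constrain the weights at the sample points.

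4. Their (28) says that $v(\mathcal E,m)\,E\sup_{a,x}e^{-C\#N}\to0$ for every $C>0$. An infinite class has $v(\mathcal E,m)\ge m$, so Markov's inequality gives W.4.

The main example is the *nearest-neighbor rule*. It spreads mass $1-\vartheta$ evenly over the $l$ nearest $a$-samples, and mass $\vartheta=\vartheta_m\to0$ evenly over the other $a$-samples.

## IV. Approximate Dynamic Programming

### A. The Artificial MDP

The true and approximate Bellman operators are

$$Tf(x)=\min_a\{c(x,a)+\Gamma_af(x)\},\qquad 
\hat T_mf(x)=\min_{\alpha}\sum_a\alpha_a\{c(x,a)+\hat\Gamma_{m,a}f(x)\}.$$

The second minimum is over probability vectors with all $\alpha_a\ge\varrho$. These are the "trembling hand" actions of [1]. As in their A.7, we assume only that $\varrho=\varrho_m\to0$, and we also allow $\varrho=0$. The full AACOE is

$$\eta_m^\circ+h_m^\circ=\hat T_mh_m^\circ\quad\text{on }\mathbb R^d. \tag{4}$$

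It is the ACOE of an artificial MDP that moves from $x$ to $Z_{s+1}$ with probability $k_s$. We write $\mu_m^\circ$ for a policy attaining the minimum in (4).

### B. Truncation

Given a ball $B\ni x_0$, we solve

$$\hat\eta_m+\hat h_m=\hat T_m\hat h_m\ \text{ on }B,\qquad \hat h_m=0\ \text{ off }B,\qquad \min_{\mathcal S\cap B}\hat h_m=0. \tag{5}$$

In words, an artificial chain that leaves $B$ restarts at the best sample point in $B$. As in [1], this is a finite problem: one solves it on $\mathcal S\cap B$ and reads off the other values from the equation. If $\mathcal S\subseteq B$, it agrees with (4) on $B$.

Let $\hat\mu_m$ be any policy with

$$c_{\hat\mu_m}+\hat\Gamma_{m,\hat\mu_m}\hat h_m\le\hat T_m\hat h_m\quad\text{on }B. \tag{6}$$

This covers both the trembling and the deterministic greedy policies of [1]. If the weights are undefined or the equation has no solution, the algorithm returns $0$ and $\bar\mu$.

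## V. Consistency

The proof has three steps. The first is the only statistical one, and it concerns a single nonrandom function.

**Proposition 1:** For every bounded measurable $f$ and every ball $B$,

$$\max_a\sup_{x\in B}|\hat\Gamma_{m,a}f(x)-\Gamma_af(x)|\to0\quad\text{in probability}.$$

Since the densities are positive, the true chain leaves $B$ in one step with probability bounded away from zero. Proposition 1 with $f=1_B$ passes this property to the artificial chain, which makes (5) a contraction uniformly in $m$. One more application identifies the limit.

**Proposition 2:** For every ball $B\ni x_0$ there are a number $\eta_B$ and a function $h_B$, continuous on $B$, such that

$$\eta_B+h_B=Th_B\ \text{ on }B,\qquad h_B=0\ \text{ off }B,\qquad\min_Bh_B=0. \tag{7}$$

With probability tending to one, (5) has a unique solution. Moreover, $\hat\eta_m\to\eta_B$ and $\sup|\hat h_m-h_B|\to0$ in probability.

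The last step involves no data. It shows that little is lost when $B$ is large.

**Proposition 3:** For every $\varepsilon>0$ there is a ball $B_0$ with the following property. If $B\supseteq B_0$ is a ball and the policy $\mu$ satisfies

$$c_\mu+\Gamma_\mu h_B\le\eta_B+h_B+\varepsilon\quad\text{on }B, \tag{8}$$

then $\eta_B\le\eta^*\le\eta_\mu\le\eta_B+3\varepsilon$.

Together these give the main result.

**Theorem 1:** Assume A.1–A.4, A.8, W.1–W.4 and $\varrho_m\to0$. For every $\varepsilon>0$ and every sufficiently large ball $B$,

$$\limsup_{m\to\infty}E|\hat\eta_m-\eta^*|\le\varepsilon,\qquad\limsup_{m\to\infty}E|\eta_{\hat\mu_m}-\eta^*|\le\varepsilon .$$

Consequently, both limits in (1) hold if $B=B_m$ is centered at $x_0$ and its integer radius tends to infinity slowly enough.

## VI. The Role of Truncation

As in the proof in [1], the ball in Theorem 1 depends on the MDP. The next result shows that the ball cannot be omitted, and that no schedule for it works throughout the class. It also explains why we depart from the truncation used in [1].

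**Theorem 2:** There are examples with $d=1$, $M=2$ and $q=1$ that satisfy A.1–A.4, A.6–A.8 and (25)–(28) of [1], as well as W.1–W.4, and behave as follows.

(a) For the nearest-neighbor rule with $l=\lceil m^{3/4}\rceil$, which also satisfies A.5 of [1],

$$\limsup_mE|\eta_m^\circ-\eta^*|=\infty,\qquad\limsup_mE|\eta_{\mu_m^\circ}-\eta^*|>0.$$

Given balls $B_m\uparrow\mathbb R$, the example can be chosen so that this persists under either truncation to $B_m$.

(b) For suitable weights, if $c$ is replaced by $1_Bc$ in (4), then $\liminf_mE|\eta_m^\circ-\eta^*|\ge1/32$ for every ball $B$.

Part of the untruncated statement survives. Suppose, as in [1], that $\varrho>0$ and that every $a$-sample has positive weight. Each trembling policy $\mu$ then has a unique artificial invariant law $\pi_{m,\mu}$, and $\eta_m^\circ=\min_\mu\pi_{m,\mu}c_\mu$ [12, Ch. 8]. Ormoneit and Glynn describe A.8 as preventing the *artificial* cost from escaping to infinity. A formal version of that description is

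$$\lim_{D\uparrow\mathbb R^d}\limsup_mE\,\pi_{m,\mu_m}(1_{D^c}c_{\mu_m})=0\quad\text{for each }\mu,\qquad \mu_m:=(1-M\varrho)\mu+\varrho. \tag{9}$$

**Proposition 4:** In this setting, the hypotheses of Theorem 1 imply $E(\eta^*-\eta_m^\circ)^+\to0$. If (9) also holds, then $E|\eta_m^\circ-\eta^*|\to0$.

## VII. Conclusions

Once the relative value function is set to zero outside a ball, average-cost kernel-based learning can be analyzed like its discounted counterpart. Ergodicity is needed only for the true MDP, and only to bound the price of truncation. Without truncation, errors of local averaging in rarely visited regions can compound and destroy consistency. We do not settle whether a condition such as (9) makes the untruncated policy $\mu_m^\circ$ consistent.

## Appendix

### I. A Uniform Martingale Inequality

The following lemma adapts the ghost-sample argument of Vapnik and Chervonenkis [13]. That bounded conditional densities let such arguments handle dependent data is known from smoothed online learning [14], [15].

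**Lemma 1:** Let $|f|\le1$, let $B$ be a ball, and let $0<\varepsilon\le1$. Put $\xi_s=f(Z_{s+1})-\Gamma_{a_s}f(Z_s)$. With probability $1-O(1/m)$,

$$\Big|\sum_{s\in I}\xi_s\Big|\le\varepsilon\,\#I+C\log m$$

for all sets $I=\{s<m:a_s=a,\ Z_s\in U\cap B\}$ with $a\in A$ and $U\in\mathcal E$. The constants depend only on $\varepsilon$, $V$, $M$ and $\bar p\lambda(B)$.

*Proof:* Given the history through $a_s$, the variable $\xi_s$ is centered and lies in an interval of length two. By Hoeffding's lemma [16], the conditional mean of $e^{\pm\varepsilon\xi_s}$ is at most $e^{\varepsilon^2/2}$. For fixed $U$ and $a$, it follows that $\exp\sum_{s\in I}(\pm\varepsilon\xi_s-\varepsilon^2)$ has mean at most one. Hence

$$\Big|\sum_{s\in I}\xi_s\Big|\le\varepsilon\,\#I+\frac{2V+1}{\varepsilon}\log m \tag{10}$$

except with probability at most $2m^{-2V-1}$.

Draw $n=m^2$ independent uniform points in $B$, independently of the data. For each subset of these ghost points that $\mathcal E$ picks out, choose one representative in $\mathcal E$. There are at most $(n+1)^V$ representatives, so (10) holds for all of them and all $a$ with probability $1-O(1/m)$.

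Let $r=4V+1$. Call $r$ points of $B$ *bad* if some $U\triangle U'$, with $U,U'\in\mathcal E$, contains all of them and no ghost point. Such differences pick out at most $(n+r+1)^{2V}$ subsets of $n+r$ points. By exchangeability, $r$ independent uniform points are bad with probability at most $(n+r+1)^{2V}/\binom{n+r}r$. Any $r$ of $Z_1,\dots,Z_m$ have joint density at most $\bar p^{\,r}$. So the probability that some $r$ of them are bad is at most

$$\binom mr(\bar p\lambda(B))^r\,\frac{(n+r+1)^{2V}}{\binom{n+r}r}=O(m^{4V-r})=O(1/m).$$

Otherwise, replacing any $U$ by its representative changes $I$ by at most $r$ indices, counting $s=0$. Then (10) holds for every $U$ with $3r$ added on the right. ∎

### II. Proof of Proposition 1

Assume $|f|\le1$, and write $\hat\Gamma_{m,a}f(x)-\Gamma_af(x)$ as

$$\sum_{s\notin N}k_s\big(f(Z_{s+1})-\Gamma_af(x)\big)+\sum_{s\in N}k_s\big(\Gamma_af(Z_s)-\Gamma_af(x)\big)+\sum_{s\in N}k_s\xi_s .$$

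The first sum tends to zero uniformly by W.2. The second does so by W.3, because $\Gamma_af$ is uniformly continuous on a larger concentric ball $B'$. By W.3 again, with probability tending to one all neighborhoods of points of $B$ lie in $B'$. Then W.1, W.2 and Lemma 1 for $B'$ give

$$\Big|\sum_{s\in N}k_s\xi_s\Big|=\Big|\int_0^{\bar C/\#N}\sum_{s\in N:\,k_s>t}\xi_s\,dt\Big|\le\varepsilon+\frac{\bar CC\log m}{\#N}.$$

The last term vanishes by W.4, and $\varepsilon$ is arbitrary. ∎

### III. Proof of Proposition 2

Write $\operatorname{sp}_Bg=\sup_Bg-\inf_Bg$, and write $\operatorname{sp}g$ for the same quantity over $\mathbb R^d$. The continuous functions $\Gamma_a1_B$ are less than one by A.1, so we can fix $\beta$ with $\max_a\max_B\Gamma_a1_B<\beta<1$.

Suppose $f$ and $f'$ are bounded and vanish off $B$. Then $g=f-f'$ has $\inf g\le0\le\sup g$, and so $\beta\inf g\le Tf-Tf'\le\beta\sup g$ on $B$. Therefore

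$$\operatorname{sp}_B(Tf-Tf')\le\beta\operatorname{sp}(f-f'). \tag{11}$$

By Proposition 1 for $1_B$, the same holds for $\hat T_m$ with probability tending to one. We work on this event.

Consider the functions that are continuous on $B$, have minimum zero there, and vanish elsewhere. The difference of two of them is nonpositive somewhere in $B$ and nonnegative somewhere in $B$, so its two spans agree. These functions form a complete metric space under $\operatorname{sp}(f-f')$. By (11), the map $f\mapsto1_B\,(Tf-\min_BTf)$ is a contraction of this space, and its fixed point solves (7). The same argument for $\hat T_m$ on the finite set $\mathcal S\cap B$ solves (5) uniquely.

Now put

$$g=\hat h_m-h_B,\qquad e_m=\sup_B|\hat T_mh_B-Th_B|,\qquad\zeta_m=\min_{\mathcal S\cap B}h_B.$$

Proposition 1 for $h_B$ and $\varrho_m\to0$ give $e_m\to0$ in probability. Also $\zeta_m\to0$ in probability, since $h_B$ is continuous on $B$ and, by W.3 and W.4, samples approach each interior point of $B$.

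The normalizations in (5) and (7) give $\inf_Bg\le0$ and $\sup_Bg\ge-\zeta_m$. Subtracting the two equations and using (11) for $\hat T_m$, we obtain

$$\operatorname{sp}g\le\operatorname{sp}_Bg+\zeta_m\le\beta\operatorname{sp}g+2e_m+\zeta_m .$$

Thus $\sup|g|\le(2e_m+\zeta_m)/(1-\beta)\to0$, and $|\hat\eta_m-\eta_B|\le2\sup|g|+e_m\to0$. ∎

### IV. Proof of Proposition 3

Take $D$ as in (3), let $L=\max_{D\times A}c$, and fix an integer $n\ge4Lq/(\varphi\varepsilon)$. The set $K_0=\{x:\min_ac(x,a)\le\eta^*+1\}$ is compact. By tightness, there are compact sets $K_1,\dots,K_n$ with $P_a(x,K_{t+1})\ge1-1/(2n)$ for all $x\in K_t$ and all $a$. Let $B_0$ contain $x_0$ and $K_0,\dots,K_n$.

Put $\kappa=\min(\eta_B,\eta^*+1)$. Every policy $\mu'$ satisfies

$$\kappa+h_B\le c_{\mu'}+\Gamma_{\mu'}h_B\quad\text{on }\mathbb R^d. \tag{12}$$

On $B$ this follows from (7). Off $B$ it holds because there $h_B=0\le\Gamma_{\mu'}h_B$ and $c>\eta^*+1$. Integrating against $\pi_{\mu'}$ gives $\kappa\le\eta_{\mu'}$. Hence $\kappa\le\eta^*$, which means $\eta_B\le\eta^*$.

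Choose $x^*\in B$ with $h_B(x^*)=0$. Then (7) gives $\min_ac(x^*,a)\le\eta_B$, so $x^*\in K_0$. Under any policy, the exit time $\tau$ from $B$ of the chain started at $x^*$ therefore satisfies $E(\tau\wedge n)\ge n/2$.

Let $\mu$ satisfy (8). Take $u$ from (2) with $f=1_Dc_\mu$, and put $w=h_B-u$. By (8), (2) and (3),

$$\Gamma_\mu w-w\le(\eta_B+\varepsilon-c_\mu)+(f-\pi_\mu f)\le\eta_B+2\varepsilon-\eta_\mu\quad\text{on }B.$$

Summing along the chain up to time $\tau\wedge n$, and using $h_B\ge0=h_B(x^*)$, gives

$$(\eta_\mu-\eta_B-2\varepsilon)\,E_{x^*,\mu}(\tau\wedge n)\le w(x^*)-E_{x^*,\mu}\,w(X_{\tau\wedge n})\le2Lq/\varphi .$$

By the choice of $n$, it follows that $\eta_\mu\le\eta_B+3\varepsilon$. ∎

### V. Proof of Theorem 1

Fix $B\supseteq B_0$. By Propositions 1 and 2, $\hat\Gamma_{m,a}\hat h_m\to\Gamma_ah_B$ and $\hat\eta_m+\hat h_m\to\eta_B+h_B$ in probability, uniformly on $B$. So (5) and (6) imply that $\hat\mu_m$ satisfies (8) with probability tending to one. On that event, Proposition 3 gives

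$$\eta_B\le\eta^*\le\eta_{\hat\mu_m}\le\eta_B+3\varepsilon.$$

The variables $\eta_{\hat\mu_m}$ are uniformly bounded by (3). Evaluating (5) at a minimizer and at a maximizer of $\hat h_m$ on $\mathcal S\cap B$ gives $0\le\hat\eta_m\le\max_{B\times A}c$. By bounded convergence, both upper limits in the theorem are at most $3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the first assertion.

For the ball of radius $j$ about $x_0$, we thus have numbers $\varepsilon_j\to0$ and $m_j$ such that both errors are at most $\varepsilon_j$ when $m\ge m_j$. Any radii $j(m)\to\infty$ that eventually satisfy $m_{j(m)}\le m$ give (1). ∎

### VI. Proof of Theorem 2

In both examples $x_0=0$, $\bar\mu$ is uniform, and $l=\lceil m^{3/4}\rceil$. On the exponentially unlikely event that an action has at most $2l$ samples, use uniform weights for it.

The transition densities will be bounded below by a positive continuous function of $y$ alone. So the number of $a$-samples in any fixed interval is at least a constant times $m$, except with exponentially small probability. For the nearest-neighbor rule, this gives (25)–(28) of [1] and W.1–W.4, with $\mathcal E$ the class of intervals.

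**Part (a).** We build a sequence of "ladders" with expensive tops. The true chain climbs each level with probability about $0.8\theta$, whereas the nearest-neighbor chain climbs it with probability about $0.9\theta$.

*Parameters.* Start with $r_0=m_0=1$ and $\gamma_0=0$. At stage $i\ge1$ we suppress the index $i$ where possible. Let $\vartheta=1/(50i)$, and for an integer $L\ge2$ put

$$r_i=4r_{i-1}+3L+2,\qquad R=102+r_i+\max_{i'<i}\gamma_{i'},\qquad\Lambda=\tfrac23\,2^{-i}\big(\tfrac98(1-\vartheta)\big)^{L-1}.$$

Since $\Lambda$ grows exponentially in $L$ and $R$ linearly, we can choose $L$ with $\Lambda>3R/\vartheta$. Put

$$\theta=\frac{2^{-i}}{100\,r_im_{i-1}},\qquad w_j=\tfrac32\theta\,(\tfrac45\theta)^{j-1},\qquad\gamma_i=\frac{2^{-i}}{w_L}.$$

Finally choose $m_i>m_{i-1}$ large, as specified below. For sample sizes in $(m_{i-1},m_i]$, the algorithm uses this $\vartheta$ and any $\varrho\in[0,\vartheta]$. From now on $m=m_i$.

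*The ladder.* For $1\le j\le L$, level $j$ is the interval $J_j=[4r_{i-1}+3j,\,4r_{i-1}+3j+1]$. Divide it into $n_j=\lceil mw_j/(5l)\rceil$ equal blocks, and divide each block into ten equal parts. Call the second part of each block a *heavy piece* and the fifth a *light piece*. Choose continuous functions as follows.

- The density $f_j\le16$ gives mass $4/(5n_j)$ to each heavy piece of $J_j$ and $1/(5n_j)$ to each light piece.
- The function $\psi_j$ takes values in $[0,1]$. It equals one on the heavy pieces of $J_j$, and zero on the light pieces and off $J_j$.
- The function $\chi_i$ takes values in $[0,1]$. It equals one on $J_L$, and zero at distance one or more from $J_L$.

*The MDP.* After all stages, choose a continuous function $0<b\le1$, vanishing at infinity, with $\int b\le1/4$ and

$$b_i:=\int_{|y|>r_{i-1}}b\le\frac{2^{-i}}{100\,m_i(r_i+\gamma_i)}\qquad\text{for all }i.$$

With $f_0(y)=(1-|y|)^+$, define

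$$p_a(x,y)=\omega_a(x)f_0(y)+b(y)+\sum_i\theta_i\Big[(3-a)f_{i,1}(y)+\sum_{j<L_i}\psi_{i,j}(x)f_{i,j+1}(y)\Big],$$

$$c(x,a)=1+|x|+\sum_i\gamma_i\chi_i(x)+100(a-1),$$

where $\omega_a(x)\ge1/2$ makes the total mass one. The series for $p_a$ and $\omega_a$ converge uniformly, and $p_a\le3$. So A.1–A.4 hold, with $q=1$ and $\varphi=1/2$.

To check A.8, fix any policy and initial state. Induction on $j$ gives

$$E\psi_j(X_t)\le2(\tfrac45\theta)^j+2b_i,\qquad\text{and hence}\qquad E\chi_i(X_t)\le\tfrac43w_L+2b_i.$$

These bounds hold for $t\ge L$, and for all $t$ if the chain starts outside the shell $\{r_{i-1}<|x|\le r_i\}$. At times $t\ge1$ this shell has probability at most $3\theta+b_i$. It therefore contributes at most $2^{1-i}$ to $Ec(X_t,1)$. The only exceptions are finitely many finite terms from the shell containing the initial state. Since $c(\cdot,2)\le101\,c(\cdot,1)$, A.8 follows. Always playing action 1 shows that $\eta^*\le2+\sum_i2^{1-i}=4$.

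*The sample.* Let $F$ be the union of $[-r_{i-1},r_{i-1}]$ and the pieces of ladder $i$. The bounds on $b_i$ and on the later $\theta$'s show that $\mathcal S\subseteq F$ with probability at least $1-2^{-i}$. We work on this event. Below, $o(1)$ refers to convergence in probability as $m=m_i\to\infty$ with $L,\theta,\gamma_i,\vartheta$ fixed. All estimates are uniform in $b$ and in the later stages, so the choice of $m_i$ is not circular.

Azuma's inequality [17] says that a martingale with $m$ increments bounded by one deviates by more than $t$ with probability at most $2e^{-t^2/(2m)}$. With probability tending to one, it follows that each of the $O(m^{1/4})$ pieces $Q$ contains $\frac12\sum_{s<m}P_{a_s}(Z_s,Q)+O(m^{2/3})$ samples of each action. Since $m^{2/3}=o(l)$, induction on the level $j$ shows that this count is $(1+o(1))\frac12mw_j\int_Qf_j$. That is $(2+o(1))l$ for a heavy piece and $(\frac12+o(1))l$ for a light piece.

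The spacing of the pieces now determines the neighborhoods.

- A point of a heavy piece has all its neighbors in that piece.
- A point of a light piece has a fraction $\frac12+o(1)$ of its neighbors in that piece, and the rest in the heavy piece of the same block.
- A point of $[-r_{i-1},r_{i-1}]$ has all its neighbors in that interval.

*An approximate solution of (4).* Let $y_j=\gamma_i\big(0.9(1-\vartheta)\theta\big)^{L-j}$, so that $\theta y_1=\Lambda$. Define $H=\gamma_i$ on $J_L$. For $j<L$, let $H=(1-\vartheta)\theta y_{j+1}$ on the heavy pieces of $J_j$, and half of that on its light pieces. Set $H=0$ elsewhere. Then $\int Hf_j=y_j$, and

$$\Gamma_aH=(3-a)\Lambda+G+O(1/m),\qquad G:=\theta\sum_{j<L}y_{j+1}\psi_j .$$

By Lemma 1, the noise terms $\xi_s$ for $H/\gamma_i$ average to $o(1)$, uniformly over the neighborhoods and over the set of all $a$-samples. By the list above, $(1-\vartheta)$ times the average of $G$ over the neighbors of $x\in F$ is $H(x)-\gamma_i1_{J_L}(x)+o(1)$. By the counts, the average of $G$ over the remaining $a$-samples is $\sigma+o(1)$, where $\sigma=\frac45\theta\sum_{j<L}w_jy_{j+1}$ does not depend on $a$. Hence, on $F$,

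$$c(x,a)+\hat\Gamma_{m,a}H(x)-H(x)=(3-a)\Lambda+\vartheta\sigma+\rho(x,a), \tag{13}$$

where $\rho=c-\gamma_i1_{J_L}+o(1)$. Since $1\le c-\gamma_i1_{J_L}\le R-1$ on $F$, we can choose $m_i$ so that, with probability at least $1-2^{1-i}$, we have $\mathcal S\subseteq F$ and $0\le\rho\le R$ on $F$.

*The exact solution.* On this event let $g=h_m^\circ-H$. Let $g_+$ and $g_-$ be its maximum and minimum on $\mathcal S$, and let $\bar g$ be its mean over the successors of the $2$-samples. The weights for action 2 dominate $\vartheta$ times the uniform weights, so

$$g_-+\vartheta(\bar g-g_-)\le\hat\Gamma_{m,2}\,g\le g_+-\vartheta(g_+-\bar g).$$

Put $\kappa=(1+\varrho)\Lambda+\vartheta\sigma$. Use (4) and (13) at a sample point where $g=g_+$, with $\alpha=(\varrho,1-\varrho)$. This gives

$$\eta_m^\circ\le\kappa+R-\tfrac\vartheta2(g_+-\bar g).$$

At a sample point where $g=g_-$, the same $\alpha$ attains the minimum, because the other extreme point would force $\eta_m^\circ\ge\kappa+\Lambda/2>\kappa+R$. Therefore

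$$\eta_m^\circ\ge\kappa+\tfrac\vartheta2(\bar g-g_-).$$

Thus $\eta_m^\circ\ge\Lambda$, which tends to infinity with $i$, and $g_+-g_-\le2R/\vartheta$.

By (13), action 2 is then better than action 1 in (4) by at least $\Lambda-R-2R/\vartheta>0$ throughout $F$. So $\mu_m^\circ$ plays action 2 with probability at least $1/2$ on $[-1,1]$. This interval has true invariant mass at least $1/2$ under every policy. Hence $\eta_{\mu_m^\circ}\ge25$, whereas $\eta^*\le4$.

Finally, given balls $B_m\uparrow\mathbb R$, take each $m_i$ so large that $B_{m_i}\supseteq[-r_i,r_i]$. Then neither truncation changes the equation on $F$.

**Part (b).** Let $c(x,a)=1+\log(1+|x|)$. Under either action, toss a fair coin. On heads the next state is a fresh standard Cauchy variable, and on tails it is the current state plus a standard Gaussian. Then A.1–A.4 hold. So does A.8, because $E_x\,c(X_t,a)^2$ is finite and has a finite limit independent of $x$.

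Take $\varrho=m^{-4}$ and the nearest-neighbor rule with $\vartheta=1/m$, with one exception. For action 1 at points to the right of all $1$-samples, use one neighbor and $\vartheta=m^{-4}$. A fixed ball meets this region with exponentially small probability, so the conditions on the weights still hold.

Let $s$ be the time of the largest Cauchy draw. With probability tending to one, $Z_s$ exceeds the other draws, the origin and all of $B$ by more than $\sqrt m$, while no run of Gaussian steps travels that far. Given the coins, actions and Gaussian steps, $s$ is uniform over the times of the draws. So with probability tending to $1/32$, we have $a_s=1$, the next move is a positive Gaussian step, $a_{s+1}=2$, and $Z_{s+2}$ is a fresh draw.

In that case $Z_s$ is the rightmost $1$-sample, and $Z_{s+1}$ lies to its right, outside $B$. Consider the policy that plays action 1 with probability $1-\varrho$. Its artificial chain leaves $Z_{s+1}$ with probability at most $2m^{-4}$, and enters it from every state with probability at least $m^{-2}/2$. The invariant mass of all other states is therefore at most $4m^{-2}$. With cost $1_Bc$, this gives $\eta_m^\circ\le4m^{-2}\max_{B\times A}c\to0$, whereas $\eta^*\ge1$. ∎

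### VII. Proof of Proposition 4

Let $B\supseteq K_0$. The argument for (12) shows that every trembling policy $\mu$ satisfies

$$\min(\hat\eta_m,\eta^*+1)+\hat h_m\le c_\mu+\hat\Gamma_{m,\mu}\hat h_m\quad\text{on }\mathcal S.$$

Integrating against $\pi_{m,\mu}$ and minimizing over $\mu$ gives $(\eta^*-\eta_m^\circ)^+\le|\hat\eta_m-\eta^*|$. The first claim now follows from Theorem 1.

For the second claim we use the perturbation idea of [1]. Fix $\mu$ and a ball $D$, take $u$ from (2) with $f=1_Dc_\mu$, and write $\pi_m=\pi_{m,\mu_m}$. By invariance,

$$\pi_mf-\pi_\mu f=\pi_m(u-\Gamma_\mu u)=\pi_m(\hat\Gamma_{m,\mu_m}u-\Gamma_\mu u).$$

The last integrand is bounded, and by Proposition 1 it tends to zero in probability uniformly on balls. By (9) and $c\ge1$, the expected mass of $\pi_m$ outside a large ball is eventually small. Hence $E|\pi_mf-\pi_\mu f|\to0$. Moreover,

$$\eta_m^\circ\le\pi_mf+O(\varrho_m)+\pi_m(1_{D^c}c_{\mu_m}),\qquad\pi_\mu f\le\eta_\mu.$$

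Letting $m\to\infty$ and then $D\uparrow\mathbb R^d$ gives $E(\eta_m^\circ-\eta_\mu)^+\to0$. Since $\eta_\mu$ can be taken arbitrarily close to $\eta^*$, the second claim follows from this and the first. ∎
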